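\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Csym}{C_{\mathrm{sym}}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{On Deterministic Models for Gaussian Broadcast Channels with Confidential Messages: A Dichotomy for Degradedness Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, real Gaussian multi-antenna broadcast channels (BCs) under a total power constraint are classified by the partial order that records which receivers are assumed to be degraded versions of which. We determine the orders that have a deterministic model. Such a model is a finite list of linear finite-field channels, with rates given in closed form by the gains, that reproduces the rate-equivocation region to within a bounded gap for every pattern of message demands, side information and secrecy conditions. A model exists if and only if the order contains none of Kleiner's five critical posets. In that case the rates are explicit log-determinants and the gap is at most $Ct$ bits, where $t$ is the number of transmit antennas and $C$ depends only on the order and the number of messages. For every other order, there is a problem with receiver side information for which no closed-form expression gives even the degrees of freedom. Three arbitrary receivers fall in the first case. As an application, we obtain the rate-equivocation region of every Gaussian 3-receiver BC with 3 degraded message sets, with receiver 3 as the wiretapper, to within a constant number of bits per transmit antenna.
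\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{wireless} transmitter often sends several layers of content, some of which must be hidden from receivers entitled only to the lower layers. For 2 receivers, the tradeoff between rates and equivocation was found by Csisz\'ar and K\"orner \cite{ck}. Nair and El Gamal \cite{neg} showed that the broadcast channel (BC) with degraded message sets needs new coding ideas as soon as there are 3 receivers. Choo and Wong \cite{cw} and Chia and El Gamal \cite{ceg} then made the third receiver a wiretapper. The bounds in \cite{cw} meet when a single confidential message is sent to two receivers that are both less noisy than the wiretapper. The region for general receivers was left open.

The natural wireless instance of this question is the Gaussian multiple-input multiple-output (MIMO) BC, whose receivers are usually not comparable. Exact regions are known for 2 receivers \cite{lll,eu,gp}, for 3 degraded receivers with layered confidential messages \cite{llps}, and for any number of receivers with private messages only \cite{wss}. Each of these results treats a particular pattern of messages.

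The deterministic approach of Avestimehr, Diggavi and Tse \cite{adt} replaces the Gaussian channel by a noiseless linear channel over a finite field. Bresler and Tse \cite{bt} proved that this loses only a constant number of bits for the 2-user scalar interference channel. Linear deterministic BCs with degraded message sets, without secrecy, were solved for 3 receivers in \cite{pdt}, and for two messages when at most 2 receivers want only the common one in \cite{sdfp}. However, the finite-field model of \cite{adt} can be off by an unbounded amount for MIMO channels. The model of Anand and Kumar \cite{ak} has a bounded loss, but it retains the quantized gains and is not linear over a field.

The objective of this paper is to decide when a Gaussian BC can be replaced by a linear deterministic one for all message patterns at once. We fix the degradedness relations assumed among the receivers and leave the gains otherwise arbitrary. The answer is that a model exists exactly when this partial order has finite representation type, a property characterized by Kleiner \cite{kleiner}. Thus three arbitrary receivers have a model, and so do two degraded chains of any lengths. Three chains of lengths $1,2,4$ have one, while three chains of lengths $1,2,5$ do not. We then solve the deterministic version of the problem in \cite{cw}, which gives its Gaussian MIMO region to within a constant gap with no condition on the receivers.

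Several ideas are taken from earlier work. Subspace classifications have been used for finite-field computation problems by Yao and Jafar \cite{yj} (three subspaces) and Sun \cite{sun} (four subspaces and the cross-ratio). Our rates are a metric version of Auslander's description of multiplicities by morphisms modulo radical morphisms \cite{aus}. Pruning a code to move it between channels is as in \cite{bt,ak}. The sensitivity of degrees of freedom to rational gains was found for interference channels by Etkin and Ordentlich \cite{eo}. Our converse combines a sum-difference inequality \cite{kt,tao} with an entropy version of the reduction of posets due to Nazarova and Roiter \cite{nr}.

Section \ref{model} gives the definitions and Section \ref{results} the main results. The model is constructed in Section \ref{direct}, and the converse is proved in Section \ref{converse}. Section \ref{three} treats the 3-receiver BC, and Section \ref{concl} concludes.

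\section{The Gaussian BC and Deterministic Models}\label{model}
Boldface letters denote sequences of length $n$, logarithms are to base 2, and $\lfloor\cdot\rceil$ rounds each coordinate to a nearest integer. The standard basis vectors are $e_1,e_2,\dots$. Two regions are \emph{within $\gamma$} of each other if their Hausdorff distance in the maximum norm is at most $\gamma$.

The Gaussian BC $G=(G_1,\dots,G_K)$ has input $X\in\bR^t$ and outputs
\begin{equation}
Y_j=G_jX+Z_j,\qquad j=1,\dots,K.
\end{equation}
The real matrices $G_j$ are known to all parties, and there is no feedback. The noises are standard Gaussian, independent over receivers and time. The power constraint is $\frac1n\sum_i\mathbb{E}|X_i|^2\le t$; any other power can be absorbed into $G$. We put
\begin{equation}
A_0=I,\qquad A_j=I+G_j^TG_j,\qquad |x|_j=(x^TA_jx)^{1/2}.
\end{equation}
Let $\cP$ be a partial order $\preceq$ on the receivers. We say that $G$ \emph{respects} $\cP$ if $A_k-A_j$ is positive semidefinite whenever $j\preceq k$, that is, if $Y_j$ is then a stochastically degraded version of $Y_k$. Nothing is assumed about the other pairs.

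A \emph{task} consists of $m$ independent uniform bit strings $W_1,\dots,W_m$ and two finite lists of triples $(\cI,\cJ,S)$. In each triple, $\cI$ and $\cJ$ are disjoint sets of messages and $S$ is a set of receivers that pool their outputs.
\begin{enumerate}
\item A \emph{demand} $(\cI,\cJ,S)$ asks that $W_\cI$ be decoded from $\mathbf{Y}_S$ and the side information $W_\cJ$.
\item The $l$th \emph{secrecy condition} asks that $\liminf\frac1nH(W_{\cI_l}|W_{\cJ_l},\mathbf{Y}_{S_l})\ge R_{e,l}$.
\end{enumerate}
Encoders may be stochastic. The \emph{rate-equivocation region} is the closure of the set of nonnegative tuples $((R_i),(R_{e,l}))$ attained by sequences of codes with lengths tending to infinity, message rates tending to $R_i$, and vanishing average error probability. The \emph{perfect secrecy region} consists of the $(R_i)$ for which we may take $R_{e,l}=\sum_{i\in\cI_l}R_i$ for every $l$. This is secrecy in the weak sense. For a task without secrecy conditions, the \emph{symmetric capacity} $\Csym$ is the largest rate that all messages can have together.

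A \emph{component} is a tuple $(T_1,\dots,T_K)$ of integer matrices with a common number $d$ of columns. At rate $r\ge0$, it is the channel with input $\xi\in\bF_p^d$ and outputs $T_j\xi$, where $p$ is the least prime with $p\ge2^r$. By Bertrand's postulate, $p\le2^{r+1}$. Given $M$ components, $\cD(r_1,\dots,r_M)$ denotes their parallel use at the indicated rates, and $D_j$ denotes its output at receiver $j$.

A function is \emph{in closed form} if it is first-order definable, with real constants, in $(\bR,+,\times,<,\exp)$. This allows matrix algebra, logarithms, limits and optimization over finitely many real variables. In particular, it covers log-determinant bounds optimized over covariance matrices and over Gaussian auxiliary variables of fixed dimension. It does not allow optimization over the integers.

\begin{definition}\label{def}
The order $\cP$ \emph{has a deterministic model} if, for every choice of the numbers of antennas, there are finitely many components and closed-form functions $r_\alpha(G)\ge0$ with the following property. For every task, the rate-equivocation regions of $G$ and $\cD(r_1(G),\dots,r_M(G))$ are within a constant of each other, uniformly over all $G$ that respect $\cP$.
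\end{definition}

\section{Main Results}\label{results}
\subsection{The Orders That Have a Deterministic Model}
Write $(a,b,\dots)$ for a union of mutually incomparable chains with $a,b,\dots$ elements. Let $\mathsf N$ be the order on four elements whose only relations are $a\succ b\prec c\succ d$. The \emph{critical posets} are
\begin{equation}
(1,1,1,1),\quad(2,2,2),\quad(1,3,3),\quad(\mathsf N,4),\quad(1,2,5),
\end{equation}
where $(\mathsf N,4)$ is $\mathsf N$ together with an incomparable chain of four elements. An order \emph{contains} a poset if its restriction to some subset is isomorphic to that poset.

\begin{theorem}\label{main}
A finite order $\cP$ has a deterministic model if and only if it contains no critical poset.
\end{theorem}
\begin{IEEEproof}
See Section \ref{finish}, where this is deduced from the next two theorems.
\end{IEEEproof}

\begin{theorem}\label{pos}
Suppose that $\cP$ contains no critical poset. There is a finite list of components, depending only on $\cP$, with the following property. Let $G$ respect $\cP$, and let $r_\alpha$ be the log-determinants in \eqref{rates}. For every task with $m$ messages, the rate-equivocation regions of $G$ and $\cD(r_1,\dots,r_M)$ are within $Ct$ bits of each other, where $C$ depends only on $\cP$ and $m$. If no demand uses side information, the same holds for the perfect secrecy regions.
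\end{theorem}
\begin{IEEEproof}
See Section \ref{direct}.
\end{IEEEproof}

The gap does not depend on the gains, the power or the numbers of receive antennas. Both coding theorems and converses therefore pass from the model to the Gaussian channel. For two chains, the components have $d=1$, so the model consists of noiseless links to subsets of the receivers. For three arbitrary receivers, it consists of seven such links and the adder $(\xi_1,\xi_2,\xi_1+\xi_2)$. The theorem also covers a degraded chain of any length together with two arbitrary wiretappers.

\begin{theorem}\label{neg}
Suppose that $\cP$ contains a critical poset. There are channels $G(\lambda)$ that respect $\cP$, depend affinely on $\lambda\in\bR$ and have $t\le6$, and there is a task, such that as $s\to\infty$:
\begin{enumerate}
\item[(a)] $\Csym(sG(\lambda))\ge\frac12\log s-O(1)$ for every quadratic irrational $\lambda$;
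\item[(b)] $\Csym(sG(\lambda))\le(\frac12-\epsilon_\lambda)\log s$, with $\epsilon_\lambda>0$, for every rational $\lambda\notin\{0,1\}$.
\end{enumerate}
The task has at most 12 messages and no secrecy conditions, and its demands are made by single receivers with side information. No closed-form function of the channel is within $o(\log s)$ of $\Csym(sG(\lambda))$ for every $\lambda$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{converse}.
\end{IEEEproof}

Particular tasks may still have closed-form regions for such orders, as private messages do \cite{wss}.

\subsection{The 3-Receiver BC with Degraded Message Sets}
In the problem of \cite{cw}, receiver 1 decodes $(W_0,W_1,W_2)$, receiver 2 decodes $(W_0,W_1)$, and receiver 3 decodes $W_0$. The equivocation rates of $W_1$, $W_2$ and $(W_1,W_2)$ at receiver 3 must be at least $R_{1e}$, $R_{2e}$ and $R_{1e}+R_{2e}$, respectively. Define
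\begin{equation}
h_S=\frac12\log\det\Big(I+\sum_{j\in S}G_j^TG_j\Big),\qquad h_{S|S'}=h_{S\cup S'}-h_{S'}.
\end{equation}

\begin{theorem}\label{region}
There is an absolute constant $C$ such that, for all $G_1,G_2,G_3$, the rate-equivocation region of the Gaussian 3-receiver BC with 3 degraded message sets is within $Ct$ bits of the set of nonnegative $(R_0,R_1,R_{1e},R_2,R_{2e})$ satisfying
\begin{subequations}\label{poly}
\begin{align}
R_{1e}&\le R_1,\qquad R_{2e}\le R_2,\label{pa}\\
R_0&\le h_3,\label{pb}\\
R_0+R_1&\le h_2,\\
R_0+R_1+R_2&\le h_1,\label{pd}\\
2R_0+R_1+R_2&\le h_2+h_3+h_{1|23},\label{pe}\\
R_{1e}&\le h_{2|3},\\
R_{1e}+R_{2e}&\le h_{1|3},\\
R_0+R_{1e}+R_{2e}&\le h_2+h_{1|23}.\label{ph}
\end{align}
\end{subequations}
Putting $R_{1e}=R_1$ and $R_{2e}=R_2$ gives the perfect secrecy region to within $Ct$ bits.
\end{theorem}
\begin{IEEEproof}
See Section \ref{three}, which also proves the corollary below.
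\end{IEEEproof}

The bounds \eqref{pb}--\eqref{pe} have the form known for linear deterministic channels without secrecy \cite{pdt,sdfp}. The bound \eqref{ph} shows that delivering the common message to receiver 2 limits what can be hidden from receiver 3.

\begin{corollary}\label{types}
For all $G_1,G_2,G_3$, the rate-equivocation regions with 2 degraded message sets are within $Ct$ bits of the following sets of nonnegative $(R_0,R_1,R_{1e})$. If only receiver 1 decodes $W_1$ (Type 1), then
\begin{gather*}
R_0\le\min\{h_2,h_3\},\quad R_0+R_1\le h_1,\quad 2R_0+R_1\le h_2+h_3+h_{1|23},\\
R_{1e}\le\min\{R_1,h_{1|3}\},\quad R_0+R_{1e}\le h_2+h_{1|23}.
\end{gather*}
If receivers 1 and 2 both decode $W_1$ (Type 2), then
\[
R_0\le h_3,\quad R_0+R_1\le\min\{h_1,h_2\},\quad R_{1e}\le\min\{R_1,h_{1|3},h_{2|3}\}.
\]
\end{corollary}

\section{Construction of the Deterministic Model}\label{direct}
In this section, implied constants depend only on $\cP$ and $m$. We use a standard maximum entropy bound: an integer random vector with $O(t)$ coordinates and second moment $O(t)$ has entropy $O(t)$. In particular, a ball of radius $O(\sqrt t)$ in dimension $O(t)$ contains $2^{O(t)}$ integer points. We also use the following lemma, which is proved in the Appendix.

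\begin{lemma}\label{prune}
Consider a Gaussian or deterministic BC and an encoder of length $n$ with rates $R_i$. In the Gaussian case, let every input symbol satisfy $|X|^2\le t$. Suppose that, for some $\gamma>0$,
\[
H(W_\cI|W_\cJ,\mathbf Y_S)\le n\gamma,\qquad H(W_{\cI_l}|W_{\cJ_l},\mathbf Y_{S_l})\ge n(R_{e,l}-\gamma)
\]
for every demand and every secrecy condition, respectively. Then the rate-equivocation region has a point within $(2m+1)\gamma$ of $((R_i),(R_{e,l}))$. If also no demand uses side information and $R_{e,l}=\sum_{i\in\cI_l}R_i$ for all $l$, then the perfect secrecy region has a point within $O(\gamma)$ of $(R_i)$.
\end{lemma}

\subsection{Components and Rates}
A \emph{representation} of $\cP$ is a tuple $E=(E_0;E_1,\dots,E_K)$, where $E_0=\bQ^d$ and the $E_j$ are subspaces with $E_k\subseteq E_j$ whenever $j\preceq k$. We think of $E_j$ as the set of inputs invisible to receiver $j$. A \emph{morphism} $\rho:E\to F$ is a linear map with $\rho E_j\subseteq F_j$ for all $j$. Every representation is a direct sum of indecomposable ones.

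\begin{fact}\label{kl}
If $\cP$ contains no critical poset, then it has finitely many indecomposable representations $E^1,\dots,E^{M+1}$ up to isomorphism. Their endomorphisms are scalars, and they can be numbered so that every morphism $E^\beta\to E^\alpha$ with $\beta>\alpha$ is zero.
\end{fact}

The finiteness and the list, which does not depend on the field, are due to Kleiner \cite{kleiner}. The other assertions express that the Auslander--Reiten quiver is a single preprojective component; see \cite[Chs.~10--11]{simson} and \cite{ringel}. Reversing the order preserves the critical posets, so our convention for the inclusions is immaterial.

Necessarily $E^1=(\bQ;0,\dots,0)$ and $E^{M+1}=(\bQ;\bQ,\dots,\bQ)$, since every nonzero representation has a nonzero morphism from the former and to the latter. Let $d_\alpha=\dim E_0^\alpha$. For $\alpha\le M$, choose integer matrices $T_j^\alpha$ with kernels $E_j^\alpha$. These are our components.

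For a representation $E$, let $\Pi_j$ be the orthogonal projection onto $E_j$. For a linear map $f:E_0\to\bR^t$, regarded as a real $t\times d$ matrix, define
\begin{equation}
\|f\|_E^2=\sum_{j=0}^K\operatorname{tr}(\Pi_jf^TA_jf).
\end{equation}
Up to factors depending only on $E$, the norm $\|f\|_E$ is the largest of the numbers $|fv|_j$, where $0\le j\le K$ and $v$ runs over a fixed spanning set of $E_j$. Hence, for each fixed morphism $\rho:E\to F$,
\begin{equation}\label{pull}
\|f\rho\|_E=O(\|f\|_F).
\end{equation}
Write $\|\cdot\|_\alpha$ for $\|\cdot\|_{E^\alpha}$, and fix a basis $\mathcal B_{\alpha\beta}$ of the morphisms $E^\alpha\to E^\beta$. For $\alpha\le M$, a second norm measures the cost of expressing $f$ through later representations:
\begin{equation}\label{second}
[f]_\alpha^2=\min\Big\{\sum_{\beta>\alpha}\sum_{\rho\in\mathcal B_{\alpha\beta}}\|f_\rho\|_\beta^2\ :\ f=\sum_{\beta>\alpha}\sum_{\rho\in\mathcal B_{\alpha\beta}}f_\rho\rho\Big\}.
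\end{equation}
It is finite because every functional is a morphism to $E^{M+1}$. By \eqref{pull}, $\|f\|_\alpha=O([f]_\alpha)$. When the columns of $f$ are stacked, the Gram matrices of the two norms are $\Gamma_\alpha$ and $\Sigma_\alpha^{-1}$, where
\[
\Gamma_\alpha=\sum_{j=0}^K\Pi_j^\alpha\otimes A_j,\qquad
\Sigma_\alpha=\sum_{\beta>\alpha}\sum_{\rho\in\mathcal B_{\alpha\beta}}(\rho^T\otimes I)\Gamma_\beta^{-1}(\rho\otimes I).
\]
The rate of component $\alpha$ is defined to be
\begin{equation}\label{rates}
r_\alpha=\tfrac12\log\det\big(I+\Sigma_\alpha^{-1}\Gamma_\alpha^{-1}\big).
\end{equation}

\subsection{Lattices and Digit Arrays}
Fix $\alpha\le M$. Choose a basis $\omega_1,\dots,\omega_{td_\alpha}$ of the $t\times d_\alpha$ matrices that is orthonormal for $[\cdot]_\alpha$ and orthogonal for $\|\cdot\|_\alpha$. Put $\sigma_i=1/\|\omega_i\|_\alpha$. The $\sigma_i$ are bounded below by a positive constant, and $r_\alpha=\frac12\sum_i\log(1+\sigma_i^2)$. Let $\Lambda_\alpha$ be the integer span of the $\omega_i$. Rounding to $\Lambda_\alpha$ causes an error of $O(\sqrt t)$ in both norms.

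Let $p_\alpha$ be the prime belonging to the rate $r_\alpha$. Put $L_i=2\lceil(1+\sigma_i^2)^{1/2}\rceil$, so that $\sigma_i\le L_i=O(\sigma_i)$. Define a group homomorphism $\chi_\alpha:\Lambda_\alpha\to\bF_{p_\alpha}$ by
\[
\chi_\alpha\Big(\sum_iu_i\omega_i\Big)=\sum_iu_iL_1\cdots L_{i-1}\bmod p_\alpha.
\]

\begin{lemma}\label{chi}
Every element of $\bF_{p_\alpha}$ has a preimage $f$ with $\|f\|_\alpha=O(\sqrt t)$. On any set of lattice points with $\|f\|_\alpha=O(\sqrt t)$, the map $\chi_\alpha$ is at most $2^{O(t)}$-to-one.
\end{lemma}
\begin{IEEEproof}
The points of the box $0\le u_i<L_i$ have norm $O(\sqrt t)$. Before reduction modulo $p_\alpha$, they are mapped bijectively to $\prod_iL_i$ consecutive integers, and
\[
p_\alpha\le2^{r_\alpha+1}\le\prod_iL_i\le4^{td_\alpha}p_\alpha.
\]
Thus $\chi_\alpha$ is onto, and at most $2^{O(t)}$-to-one, on each lattice translate of the box. If $\|f\|_\alpha=O(\sqrt t)$, then $\sum_i\lfloor u_i/L_i\rfloor^2=O(t)$. Such points therefore lie in $2^{O(t)}$ translates.
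\end{IEEEproof}

A \emph{digit array} is a family $z=(f_{\alpha b})$, with $\alpha\le M$ and $1\le b\le d_\alpha$, such that $f_{\alpha b}\in\Lambda_\alpha$ and $\|f_{\alpha b}\|_\alpha\le c_1\sqrt t$. The constant $c_1$ is taken large enough to admit the preimages in Lemma \ref{chi} and the array constructed in Lemma \ref{cover}. An array gives both a real vector and an input of $\cD$:
\begin{equation}
x(z)=\sum_{\alpha,b}f_{\alpha b}e_b\in\bR^t,\qquad \xi(z)=(\chi_\alpha(f_{\alpha b}))_{\alpha,b}.
\end{equation}
Every input of $\cD$ has the form $\xi(z)$, and $|x(z)|\le c_2\sqrt t$ for a constant $c_2$.

\begin{lemma}\label{cover}
If $|x|\le\sqrt t$, there is a digit array $z$ with $|x-x(z)|_j=O(\sqrt t)$ for all $j$.
\end{lemma}
\begin{IEEEproof}
We maintain an identity $x=\sum_{\alpha\le M+1}\sum_bf_{\alpha b}e_b$ with real matrices satisfying $\|f_{\alpha b}\|_\alpha=O(\sqrt t)$. Initially $f_{11}=x$ and the others are zero.

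For $\alpha=1,\dots,M$ in turn, round each $f_{\alpha b}$ to $\Lambda_\alpha$. By \eqref{second}, the part removed is a sum of terms $f_\rho\rho$ with $\rho\in\mathcal B_{\alpha\beta}$, $\beta>\alpha$ and $\|f_\rho\|_\beta=O(\sqrt t)$. Since $f_\rho\rho e_b=\sum_c\rho_{cb}f_\rho e_c$, adding $\rho_{cb}f_\rho$ to $f_{\beta c}$ restores the identity. After $M$ steps, the remainder $x-x(z)$ is $f_{M+1,1}$. Its norm $\|\cdot\|_{M+1}$ dominates every $|\cdot|_j$.
\end{IEEEproof}

\subsection{What Each Receiver Observes}
Let $y_{j\alpha}(z)$ be the list of lattice points $\sum_b\tau_bf_{\alpha b}$, where $\tau$ runs over the rows of $T_j^\alpha$. Let $y_j(z)=(y_{j\alpha}(z))_{\alpha\le M}$. Applying the homomorphisms $\chi_\alpha$ to $y_j(z)$ gives the output $D_j$ for the input $\xi(z)$. The next lemma shows that the Gaussian receiver sees essentially the same list.

\begin{lemma}\label{key}
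(i) If $y_j(z)=y_j(z')$, then $|x(z)-x(z')|_j=O(\sqrt t)$.

(ii) On a set of arrays whose vectors $x(z)$ have diameter $O(\sqrt t)$ in $|\cdot|_j$, the list $y_j(z)$ takes at most $2^{O(t)}$ values.
\end{lemma}
\begin{IEEEproof}
Let $f_{\beta b}$ now denote the entries of $z-z'$. We first show that
\begin{equation}\label{invisible}
y_{j\beta}(z)=y_{j\beta}(z')\quad\Longrightarrow\quad\Big|\sum_bf_{\beta b}e_b\Big|_j=O(\sqrt t).
\end{equation}
The rows of $I-\Pi_j^\beta$ are linear combinations of the rows of $T_j^\beta$. The hypothesis thus gives $\sum_bf_{\beta b}(I-\Pi_j^\beta)e_b=0$. Also $|f_{\beta b}\Pi_j^\beta e_b|_j\le\|f_{\beta b}\|_\beta=O(\sqrt t)$. This proves \eqref{invisible}, and summing over $\beta$ gives (i).

For (ii), fix $\alpha$. Take $z,z'$ in the given set with $y_{j\beta}(z)=y_{j\beta}(z')$ for all $\beta<\alpha$. We claim that, for each row $\tau$ of $T_j^\alpha$,
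\begin{equation}\label{claim}
\Big[\sum_b\tau_bf_{\alpha b}\Big]_\alpha=O(\sqrt t).
\end{equation}
Since $\Lambda_\alpha$ has a basis orthonormal for $[\cdot]_\alpha$, the claim leaves $2^{O(t)}$ values for $y_{j\alpha}$ once the earlier lists are fixed. Multiplying over $\alpha$ then gives (ii).

To prove the claim, let $F$ be the direct sum of one copy of $E^\beta$ for each pair $(\beta,b)$ with $\alpha\le\beta\le M$ and $b\le d_\beta$. Let $f:F_0\to\bR^t$ act as $f_{\beta b}$ on the summand $(\beta,b)$, and let $w\in F_0$ have entry $e_b$ in that summand. Then $fw=\sum_{\beta\ge\alpha}\sum_bf_{\beta b}e_b$. By \eqref{invisible} and the bound on the diameter, $|fw|_j=O(\sqrt t)$.

Form $F'$ from $F$ by adjoining $w$ to $F_k$ for every $k\preceq j$. This is again a representation. Since $G$ respects $\cP$, we have $|fw|_k\le|fw|_j$ for these $k$. Therefore
\begin{equation}\label{Fprime}
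\|f\|_{F'}=O(\sqrt t).
\end{equation}
Let $\iota:E^\alpha\to F'$ be the morphism that places $\tau_bv$ in each summand $(\alpha,b)$ and zero elsewhere, for $v\in E_0^\alpha$. Thus $f\iota=\sum_b\tau_bf_{\alpha b}$.

Every morphism $\varphi:F'\to E^\delta$ with $\delta\le\alpha$ satisfies $\varphi\iota=0$. For $\delta<\alpha$, this is Fact \ref{kl}. For $\delta=\alpha$, the same fact shows that $\varphi$ vanishes on the summands with $\beta>\alpha$ and is a scalar $a_b$ on the summand $(\alpha,b)$. Since $w\in F'_j$, the vector $\varphi w=\sum_ba_be_b$ lies in $E_j^\alpha=\ker T_j^\alpha$. Hence $\varphi\iota=\sum_b\tau_ba_b=0$.

Now decompose $F'$ into indecomposables. This writes its identity as $\sum_\nu\theta_\nu\varphi_\nu$, with morphisms $\varphi_\nu:F'\to E^{\delta_\nu}$ and $\theta_\nu:E^{\delta_\nu}\to F'$. We obtain
\[
f\iota=\sum_{\nu:\,\delta_\nu>\alpha}(f\theta_\nu)(\varphi_\nu\iota).
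\]
The representation $F'$ and these morphisms depend only on $\cP,j,\alpha,\tau$, and not on $G$, $t$ or the arrays. By \eqref{pull} and \eqref{Fprime}, $\|f\theta_\nu\|_{\delta_\nu}=O(\sqrt t)$. Expanding $\varphi_\nu\iota$ in the basis $\mathcal B_{\alpha\delta_\nu}$ gives a decomposition as in \eqref{second}, which proves \eqref{claim}.
\end{IEEEproof}

\subsection{Transfer of Codes and Equivocation Calculation}
Let $Q_j=\lfloor A_j^{1/2}X\rceil$. For every input obeying the power constraint and every set $S$,
\begin{equation}\label{quant}
H(\mathbf Q_S|\mathbf Y_S)=O(nt),\qquad I(\mathbf X;\mathbf Y_S|\mathbf Q_S)=O(nt).
\end{equation}
For the first bound, note that
\[
A_j^{1/2}X-A_j^{-1/2}G_j^TY_j=A_j^{-1/2}(X-G_j^TZ_j)
\]
has second moment at most $\mathbb E|X|^2+t$. Apply the maximum entropy bound to the sequence of integer vectors $Q_j-\lfloor A_j^{-1/2}G_j^TY_j\rceil$. For the second bound, subtract $G_jA_j^{-1/2}Q_j$ from $Y_j$. The remaining signal has energy at most $t/4$ per use, and mutual information in standard Gaussian noise is at most half the signal energy in nats.

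\underline{From $\cD$ to $G$:} Given a code for $\cD$, replace each input symbol $\xi$ by an array $z$ with $\xi(z)=\xi$, and send $X=x(z)/c_2$. Put $X^\circ=0$.

\underline{From $G$ to $\cD$:} Given a code for $G$, put $X^\circ=\lfloor X\rceil$ for each input symbol. Choose $z$ by applying Lemma \ref{cover} to $X-X^\circ$, and send $\xi(z)$.

In both cases $H(\mathbf X^\circ)=O(nt)$. Given $X^\circ$, the value of $Q_j$ confines $x(z)$ to a set of diameter $O(\sqrt t)$ in $|\cdot|_j$. By Lemma \ref{key}(ii), this leaves $2^{O(t)}$ values for $D_j$. Conversely, $D_j$ leaves $2^{O(t)}$ values for $y_j(z)$ by Lemma \ref{chi}. Given $X^\circ$, each of these leaves $2^{O(t)}$ values for $Q_j$ by Lemma \ref{key}(i). Hence
\begin{equation}\label{QD}
H(\mathbf D_S|\mathbf Q_S)+H(\mathbf Q_S|\mathbf D_S)=O(nt).
\end{equation}
From \eqref{quant}, \eqref{QD} and the chain rule, every triple $(\cI,\cJ,S)$ satisfies
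\[
\big|H(W_\cI|W_\cJ,\mathbf Y_S)-H(W_\cI|W_\cJ,\mathbf D_S)\big|=O(nt).
\]
By Fano's inequality, a sufficiently good code for either channel thus gives an encoder for the other that satisfies Lemma \ref{prune} with $\gamma=O(t)$. This proves Theorem \ref{pos}.

\section{Converse for Orders Containing a Critical Poset}\label{converse}
We use two published results.

\begin{fact}[{\cite[Theorem 1.3(i)]{tao}}]\label{sd}
For each rational $\lambda\notin\{0,1\}$ there is $\kappa_\lambda<2$ such that all finitely supported, possibly dependent, $\bQ$-valued random variables $a,b$ satisfy
\[
H(a+\lambda b)\le\kappa_\lambda\max\{H(a),H(b),H(a+b)\}.
\]
\end{fact}

This extends to rational vectors of finite entropy. Truncate to a finite support, apply a $\bQ$-linear functional that is injective on the values of the four combinations, and pass to the limit. It also extends to entropies conditioned on a finite uniform variable $W$. For this, concatenate independent pairs, one drawn from each conditional law given $W=w$.

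\begin{fact}[\cite{wilkie,dries}]\label{omin}
Every subset of $\bR$ definable in $(\bR,+,\times,<,\exp)$ is a finite union of points and intervals. A closed-form function of one variable is continuous outside a finite set and eventually monotone.
\end{fact}

\subsection{The Channel and the Task}
Let $\mathcal K$ be a critical poset contained in $\cP$. Put $\cF_k=\spn{e_1,\dots,e_k}$ and $g=e_1+e_2+e_3$. Take $t=d$ from the table below. The poset $\mathcal K$ has a chain of $d-1$ elements that is incomparable with the rest. Call its least element $*$, and assign to the chain the subspaces
\[
V_*=\spn{e_1+\lambda e_2}\subset\cF_2\subset\dots\subset\cF_{d-1}
\]
of $\bR^d$. For $d=2$, the chain is $*$ alone. The other elements are assigned the subspaces in row $d$.
\[
\begin{array}{c|c|l}
d&\mathcal K&\text{subspaces}\\ \hline
2&(1,1,1,1)&\spn{e_1};\quad\spn{e_2};\quad\spn{e_1+e_2}\\
3&(2,2,2)&\spn{e_3}^\dagger\subset\spn{e_3,e_1};\quad\spn{g}^\dagger\subset\spn{g,e_2}\\
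4&(1,3,3)&\spn{e_3,e_1+e_4}^\dagger;\quad\spn{e_4}^\dagger\subset\spn{e_4,g}\subset\spn{e_4,g,e_2}\\
5&(\mathsf N,4)&\spn{e_5,e_3,e_1+e_4}\supset\spn{e_5}^\dagger\subset\spn{e_5,e_4,g,e_2}\supset\spn{e_4,g+e_5}^\dagger\\
6&(1,2,5)&\spn{e_4,g+e_5,e_2+e_6}^\dagger;\quad\spn{e_6,e_5}^\dagger\subset\spn{e_6,e_5,e_3,e_1+e_4}
\end{array}
\]
The following property can be read off the generators.
\begin{itemize}
\item[(T)] For $k\ge3$, the two daggered subspaces in row $k$ meet only in zero. Every subspace in row $k-1$ equals $V\cap\cF_{k-1}$, where $V+\cF_{k-1}=\cF_k$ and $V$ is either in row $k$ or the sum of its two daggered subspaces.
\end{itemize}

For $j\in\mathcal K$, let $V_j$ be its subspace and let $B_j$ have the displayed generators as rows. For any receiver $k$, let $G_k(\lambda)$ be the stack of all $B_j$ with $j\in\mathcal K$ and $j\preceq k$, or a zero row if there are none. Then $G(\lambda)$ respects $\cP$, and $G_j(\lambda)$ has row space $V_j$ for $j\in\mathcal K$.

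The messages are $W_1,\dots,W_d$ and $W'=(W'_1,\dots,W'_d)$. For $j\in\mathcal K\setminus\{*\}$, choose a set $\cI_j$ of $\dim V_j$ columns on which $B_j$ is nonsingular. The demands are as follows.
\begin{enumerate}
\item Each $j\in\mathcal K\setminus\{*\}$ decodes $W'_{\cI_j}$, knowing the other primed messages.
\item Receiver $*$ decodes $(W_1,W_2)$, knowing $W'$.
\item For $3\le k\le d$, one receiver decodes $W_k$, knowing $W'$ and $W_1,\dots,W_{k-1}$. For $k<d$ it is the receiver with subspace $\cF_k$. For $k=d$ it is a fixed receiver whose subspace is not contained in $\cF_{d-1}$.
\end{enumerate}
In the next two subsections, implied constants may depend on $\lambda$.

\subsection{Achievability for Quadratic Irrational $\lambda$}
Let $N$ be the largest power of 2 with $N^2\le s$. Identify the unprimed and primed messages with $u,v\in\{0,\dots,N-1\}^d$, and send $X=(Nu+v)/s$. Then $|X|^2\le d$.

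A receiver $j\in\mathcal K\setminus\{*\}$ observes the integer vector $B_j(Nu+v)$ in unit noise, which leaves it $O(1)$ bits of uncertainty about that vector. The residue modulo $N$ determines $B_jv$ up to $O(1)$ possibilities. With the side information in demand 1, $B_jv$ determines $v_{\cI_j}$. With the side information in demand 3, the integer vector determines $u_k$.

Receiver $*$ removes $v$ and observes $N(u_1+\lambda u_2)+Z_*$. By Liouville's inequality, distinct pairs $(u_1,u_2)$ give signals separated by a positive constant. Its uncertainty is therefore also $O(1)$. Lemma \ref{prune}, with $n=1$ and $\gamma=O(1)$, proves Theorem \ref{neg}(a).

\subsection{Outer Bound for Rational $\lambda$}
Suppose that all messages can be sent at rate $(\frac12-\epsilon)\log s$, and take a long code with small error probability. Write $\lesssim$ for an inequality with additive error $O(\epsilon+1/\log s)$.

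Put $U=\lfloor sX\rceil$. For a subspace $V$, let $\mathbf U_V$ be the collection of inner products $v\cdot U_i$ with $v\in V$ and $i\le n$. Define
\[
\psi(V)=\frac{H(\mathbf U_V|W')}{n\log s}-\frac{\dim V}{2}.
\]
Submodularity of entropy gives
\begin{equation}\label{sub}
\psi(V+V')+\psi(V\cap V')\le\psi(V)+\psi(V').
\end{equation}

Since $sX-U$ is bounded, $I(\mathbf X;\mathbf Y_j|\mathbf U_{V_j})=O(n)$. By Fano's inequality, whatever receiver $j$ decodes has entropy $O(n)$ given $\mathbf U_{V_j}$ and the side information. The power constraint gives $H(\mathbf U_{V_j})\le n\dim V_j\log s+O(n)$. Demand 1 and the independence of the messages give
\[
I(W';\mathbf U_{V_j})\ge n(\tfrac12-\epsilon)\dim V_j\log s-O(n).
\]
Consequently,
\begin{equation}\label{up}
\psi(V_j)\lesssim0\qquad(j\in\mathcal K\setminus\{*\}).
\end{equation}
Demand 2 shows that $\mathbf U_{V_*}$ carries two messages given $W'$. Demands 2 and 3 show that $\mathbf U$ carries $d$ messages given $W'$. Thus
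\begin{equation}\label{low}
\psi(V_*)\gtrsim\tfrac12,\qquad\psi(\cF_d)\gtrsim0.
\end{equation}

We prove by downward induction on $k$ that every $V$ in row $k$ satisfies
\begin{equation}\label{ind}
\psi(V)\lesssim\min\{0,\psi(\cF_k)\}.
\end{equation}
For $k=d$, this follows from \eqref{up} and \eqref{low}. Assume it for some $k\ge3$. By \eqref{sub} and (T), the sum of the daggered subspaces also satisfies \eqref{ind}. For each $V$ used in (T), we then have
\[
\psi(V\cap\cF_{k-1})\le\psi(V)+\psi(\cF_{k-1})-\psi(\cF_k)\lesssim\psi(\cF_{k-1})\lesssim0.
\]
The last step is \eqref{up}, as $\cF_{k-1}$ is the subspace of a receiver. This completes the induction.

Let $\mathbf a$ and $\mathbf b$ be the first two coordinate sequences of $\mathbf U$. By \eqref{ind} for row 2, the entropies of $\mathbf a$, $\mathbf b$ and $\mathbf a+\mathbf b$ given $W'$, divided by $n\log s$, are all $\lesssim\frac12$. By \eqref{low}, that of $\mathbf a+\lambda\mathbf b$ is $\gtrsim1$. Fact \ref{sd} now gives $1\lesssim\kappa_\lambda/2$. This fails for small $\epsilon$ and large $s$, which proves Theorem \ref{neg}(b).

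Finally, suppose that a closed-form function $\Psi$ were within $o(\log s)$ of $\Csym$ for every $\lambda$. The set
\[
\Big\{\lambda:\ \liminf_{s\to\infty}\Psi(sG(\lambda))/\log s\ge\tfrac12\Big\}
\]
would be definable. It would contain every quadratic irrational and no rational outside $\{0,1\}$, contrary to Fact \ref{omin}. This completes the proof of Theorem \ref{neg}.

\subsection{Proof of Theorem \ref{main}}\label{finish}
Sufficiency is Theorem \ref{pos}. For necessity, we first show that for any fixed components and task, the regions of $\cD(r)$ and $\cD(r')$ are within
\begin{equation}\label{lip}
O\big(1+\max_\alpha|r_\alpha-r'_\alpha|\big)
\end{equation}
of each other. Consider one component, with $d$ columns and primes $p,p'$. Regard an input $\xi$ as a vector in $\{0,\dots,p-1\}^d$. Write $\xi=p'v+\xi'$ with $\xi'\in\{0,\dots,p'-1\}^d$, and send $\xi'$ on the second channel. The vector $v$ takes at most $\lceil p/p'\rceil^d$ values. The outputs $T_j\xi\bmod p$ and $T_j\xi'\bmod p'$ determine the integer vectors $T_j\xi$ and $T_j\xi'$ up to $O(1)$ possibilities. So each output has entropy $O(1+|\log(p/p')|)$ given the other. Lemma \ref{prune} and symmetry give \eqref{lip}.

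Suppose that $\cP$ contains a critical poset and has a deterministic model. Apply the model to $sG(\lambda)$, discarding components whose matrices are all zero. Comparing capacities to single receivers shows that $r_\alpha(sG(\lambda))=O(\log s)$. By Fact \ref{omin}, the limits
\[
\bar r_\alpha(\lambda)=\lim_{s\to\infty}r_\alpha(sG(\lambda))/\log s
\]
exist and are continuous outside a finite set. Choose a rational $\lambda\notin\{0,1\}$ at which they are all continuous. For any $\lambda'$, Definition \ref{def} and \eqref{lip} give
\[
\limsup_{s\to\infty}\frac{|\Csym(sG(\lambda))-\Csym(sG(\lambda'))|}{\log s}=O\big(\max_\alpha|\bar r_\alpha(\lambda)-\bar r_\alpha(\lambda')|\big).
\]
Let $\lambda'\to\lambda$ through quadratic irrationals. The right side tends to zero, while the left side is at least $\epsilon_\lambda$ by Theorem \ref{neg}. This contradiction proves Theorem \ref{main}.

\section{The Region for the 3-Receiver BC with Degraded Message Sets}\label{three}
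Three incomparable elements contain no critical poset. Their indecomposable representations are the eight of dimension one and the configuration of three distinct lines in a plane \cite{simson}. Hence $\cD$ consists of seven noiseless links and one adder. Let $\bar h_S$ be the entropy of $D_S$ under a uniform input. We show that the region of $\cD$ is exactly \eqref{poly} with $\bar h$ in place of $h$, and then return to the Gaussian channel.

\subsection{Proof of Achievability}
Let $p$ be the prime of the adder. A block of $kL$ uses of $\cD$ provides $L$ adders over $\bF_{p^k}$, and link $\alpha$ carries $\lfloor L\log p_\alpha/\log p\rfloor$ symbols of that field. The rounding loss per use vanishes as $L\to\infty$, and $k$ can be arbitrarily large. It therefore suffices to treat a linear channel over a large field $\bF$ and integer rates satisfying \eqref{poly}.

In this subsection, $D_j$ is the linear map to receiver $j$, $N_j$ is its kernel, and $h_S$ denotes the rank of $D_S$. Thus $\dim D_i(N_j)=h_{i|j}$ and $\dim D_1(N_2\cap N_3)=h_{1|23}$. Put $R=R_1+R_2$ and
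\begin{gather*}
k_2=\max\{0,R_0+R-h_2\},\qquad k_3=\max\{R_{1e}+R_{2e},R_0+R-h_3\},\\
b=\max\{R_{1e},k_3-k_2,k_3-h_{1|23}\},\qquad a=k_3-b,\qquad\ell=k_2+b.
\end{gather*}
These definitions and \eqref{poly} give
\begin{equation}\label{counts}
\begin{gathered}
0\le a\le\min\{k_2,h_{1|23}\},\qquad k_2\le\min\{R_2,h_{1|2}\},\\
k_3\le\min\{R,\ R_2+h_{2|3},\ h_{1|3}\}.
\end{gathered}
\end{equation}
We also have
\begin{equation}\label{ell}
\ell\le\min\{R,\ R_2+h_{2|3},\ \dim D_1(N_2+N_3)\}.
\end{equation}
If $b=k_3-k_2$, then $\ell=k_3$ and \eqref{ell} follows from \eqref{counts}. Otherwise $k_2>0$, and $b$ equals $R_{1e}$ or $k_3-h_{1|23}$. In the former case $\ell\le R_2+R_{1e}\le R$. In the latter, $\ell=R+R_0+k_3-h_2-h_{1|23}\le R$ by \eqref{pe} and \eqref{ph}. In both cases $b\le h_{2|3}$, because $h_{1|3}\le h_{2|3}+h_{1|23}$. Hence $\ell\le R_2+h_{2|3}$ and $\ell\le h_1-h_2+h_{2|3}$. The last quantity is at most $\dim D_1(N_2+N_3)$, since $N_2+N_3$ has codimension $h_2-h_{2|3}$.

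\underline{Codebook generation:} Choose generically $a$ vectors in $N_2\cap N_3$, a further $k_2-a$ in $N_2$, a further $b$ in $N_3$, and a further $R-\ell$ in the whole input space. Let $\mathcal C$ be the span of these $R$ vectors, and $\mathcal C_3\subseteq N_3$ the span of the first and third groups. Choose $R_0$ more generic vectors for the common message.

By Rado's theorem \cite{rado}, generic vectors from given subspaces are independent if every subfamily of those subspaces spans a dimension at least equal to its size. For the images under $D_1$, these conditions follow from \eqref{counts}, \eqref{ell} and \eqref{pd}. So all $R_0+R$ images are independent. Genericity, \eqref{counts} and \eqref{ell} also give
\begin{gather*}
R_1\le\dim D_2(\mathcal C)=\min\{R-k_2,\ R-\ell+h_{2|3},\ h_2\}\le h_2-R_0,\\
\dim D_2(\mathcal C_3)=\min\{b,h_{2|3}\}\ge R_{1e},\qquad\dim D_3(\mathcal C)\le R-k_3\le h_3-R_0.
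\end{gather*}
For generic linear maps $\phi_1$ into $\bF^{R_1}$ and $\phi_2$ into $\bF^{R_2}$, the map $c\mapsto(\phi_1D_2c,\phi_2c)$ is then a bijection from $\mathcal C$ to $\bF^R$.

\underline{Encoding:} Take the $c\in\mathcal C$ that is mapped to $(W_1,W_2)$. Add to it the combination of the last $R_0$ vectors with coefficients $W_0$.

\underline{Decoding:} Receiver 1 recovers all coefficients. For $j=2,3$, the images of the last $R_0$ vectors are independent modulo $D_j(\mathcal C)$, so receiver $j$ recovers $W_0$. Receiver 2 then computes $W_1=\phi_1D_2c$.

\underline{Equivocation calculation:} The output of receiver 3 is determined by $W_0$ and the coset $c+\mathcal C_3$. Given these, $c$ is uniform on the coset. The equivocations of $W_1$, $W_2$ and $(W_1,W_2)$ are therefore at least the ranks on $\mathcal C_3$ of the maps defining them. These ranks are
\[
\min\{R_1,b,h_{2|3}\}\ge R_{1e},\qquad\min\{R_2,k_3\}\ge R_{2e},\qquad k_3\ge R_{1e}+R_{2e}.
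\]

\subsection{Proof of the Outer Bound}
The outputs of $\cD$ are group homomorphisms of the input. Hence $H(\mathbf D_S|\mathbf D_{S'})\le n\bar h_{S|S'}$ for every input law. The bounds \eqref{pa}--\eqref{pd} are immediate. Up to terms $o(n)$, Fano's inequality gives $H(\mathbf D_j|W_0)\le n(\bar h_j-R_0)$ and
\begin{align*}
n(R_1+R_2)&\le H(\mathbf D_1|W_0)\le H(\mathbf D_2|W_0)+H(\mathbf D_3|W_0)+n\bar h_{1|23},\\
nR_{1e}&\le H(\mathbf D_2|\mathbf D_3)\le n\bar h_{2|3},\\
n(R_{1e}+R_{2e})&\le H(\mathbf D_1|\mathbf D_3,W_0)\le\min\{n\bar h_{1|3},\ H(\mathbf D_2|W_0)+n\bar h_{1|23}\}.
\end{align*}
These give \eqref{pe}--\eqref{ph}.

\subsection{Proof of Theorem \ref{region} and Corollary \ref{types}}
The capacity to the pooled receivers $S$ is $\bar h_S$ for $\cD$. For $G$ it lies between $h_S$ and $h_S+t/2$. Indeed, $\det(I+B\Omega)\le\det(I+B)\det(I+\Omega)$ for positive semidefinite $B$ and $\Omega$, and $\det(I+\Omega)\le2^t$ when $\operatorname{tr}\Omega\le t$. Theorem \ref{pos}, applied to this one-message task, gives $\bar h_S=h_S+O(t)$.

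The right sides of \eqref{pb}--\eqref{ph} are nonnegative for both $h$ and $\bar h$, and they differ by at most some $\gamma=O(t)$. Replacing every coordinate $x$ by $\max\{x-\gamma,0\}$ maps either polytope into the other, and preserves the equalities $R_{ie}=R_i$.

Now apply Theorem \ref{pos} to the task with three secrecy conditions. Equivocation coordinates can always be lowered, so requiring the third to be the sum of the first two preserves the $O(t)$ gap. No demand uses side information, so the statement on perfect secrecy applies as well. This proves Theorem \ref{region}.

For Corollary \ref{types}, apply Theorem \ref{pos} to the two-message tasks. The code and the outer bound above give their regions on $\cD$: put $R_1=R_{1e}=0$ and rename $W_2$ for Type 1, and put $R_2=R_{2e}=0$ for Type 2.

\section{Conclusion}\label{concl}
A degradedness order has a deterministic model, in the sense of Definition \ref{def}, exactly when it contains no critical poset. For these orders, every task reduces to a finite-field problem at a cost linear in the number of transmit antennas. For the 3-receiver BC with degraded message sets and confidential messages, we solved that problem and obtained the Gaussian region to within such a gap. We have not evaluated the constants, and the exact Gaussian region is not determined here. For other tasks, the finite-field problem may itself be difficult, since it includes index coding.

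\appendix[Proof of Lemma \ref{prune}]
Use the encoder $L$ times independently. Let $\Phi_i$ be the image of $W_i^L$ under a uniformly random surjective binary linear map onto $\min\{nLR_i,\lceil2\gamma nL\rceil\}$ bits. Suppose first that $\Phi=(\Phi_1,\dots,\Phi_m)$ is public.

For each demand, the decoder lists the values of $W_\cI^L$ that have probability at least $2^{-3\gamma nL/2}$ given its channel outputs and side information. The list has at most $2^{3\gamma nL/2}$ entries. By the law of large numbers, it contains the true value with probability tending to one. A wrong entry agrees with $\Phi$ with probability at most $2^{-2\gamma nL}$. We can therefore fix maps for which the error probability vanishes as $L\to\infty$.

Given any value of $\Phi$, the messages are independent and uniform on cosets. Each value thus defines a code, with rates tending to $\max\{R_i-2\gamma,0\}$. On average over $\Phi$, its error probability vanishes. Its average equivocation rates are at least $R_{e,l}-(2m+1)\gamma-o(1)$, since conditioning on $\Phi$ costs at most $H(\Phi)$. To attain all these averages together, concatenate $L'$ such codes with independently drawn values of $\Phi$. Let $L'\to\infty$ slowly enough that the total error still vanishes. The equivocation rates are bounded and average over the blocks, so Chebyshev's and Markov's inequalities give a suitable fixed choice. The power constraint holds symbol by symbol. This proves the first assertion.

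For the second, take a long code just constructed, and denote its length and rates again by $n$ and $R_i$. Given $\epsilon>0$, we may assume that each demand has conditional entropy at most $n\epsilon$ and that
\[
I(W_{\cI_l};W_{\cJ_l},\mathbf Y_{S_l})\le n\gamma',\qquad\gamma'=(2m+2)\gamma.
\]
For $i\in\cI_l$, put $O_{il}=(W_{\cI_l\setminus\{i\}},W_{\cJ_l},\mathbf Y_{S_l})$. Independence of the messages gives $I(W_i;O_{il})\le n\gamma'$. Use the code $L$ times, and hash each $W_i^L$ by a random surjective linear map to a string $\tilde W_i$ of $\lfloor nL\max\{R_i-2\gamma',0\}\rfloor$ bits. Privacy amplification \cite{bbcm} states that universal hashing of an i.i.d.\ source at a rate below its conditional entropy leaks $o(L)$ bits on average. We can thus fix the maps so that $I(\tilde W_i;O_{il}^L)=o(L)$ for all $i\in\cI_l$ and all $l$. By the chain rule, the leakage of $\tilde W_{\cI_l}$ is also $o(L)$.

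Take the $\tilde W_i$ as the messages, and let the encoder choose each $W_i^L$ uniformly among the preimages. Since no demand uses side information, each demand still has conditional entropy at most $nL\epsilon$. Apply the first assertion with $\epsilon$ in place of $\gamma$, and let $\epsilon\to0$. The region is closed, so this yields a perfect secrecy point within $2\gamma+2\gamma'$ of the original rates.

\end{document}
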